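# Degenerate ground states and trivial overlaps in random MAX-K-SAT at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the energies of a spin glass are integers, distant valleys can have exactly the same depth. We study the consequences for random K-SAT with $a2^K$ clauses per variable. Here $a>\log 2$ is fixed, so the formula is unsatisfiable, and $K$ is fixed and large enough in terms of $a$. Every limit law of the energies of the lowest valleys is a mixture of random energy models on the integers, whose parameter is determined up to an error exponentially small in $K$. In particular, for every $p$, the ground states occupy exactly $p$ valleys with non-vanishing probability. Nevertheless one valley contains almost all the ground states, and the zero temperature overlap distribution of a typical sample is a single delta function. In this range of parameters, this proves a conjecture of Krzakala and Martin and decides the zero temperature part of a question of Derrida and Mottishaw.

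**Keywords.** Spin glasses, Random K-SAT, Replica symmetry breaking, Random energy model.

## 1. Introduction

In Parisi's theory, the Gibbs measure of a spin glass is shared among valleys whose weights $w_V$ depend on the sample. The sums $Y_k=\sum_V w_V^k$ have universal statistics, indexed by one parameter $\mu$ [1]. For instance
$$\mathbb E\,Y_k=\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)} .$$
If $\mu$ vanishes with the temperature, then $Y_k\to1$.

Derrida and Mottishaw showed that these statistics fail in the random energy model (REM) with integer energies [2, 3]. At zero temperature its $p$ ground states have equal weights, so the law of $Y_2$ consists of peaks at the values $1/p$. They suggested in [3] that the same happens in other models with integer energies, K-SAT among them, and asked whether this shape persists at low temperature.

Krzakala and Martin had made the opposite prediction for MAX-SAT and for $\pm J$ spin glasses [4] (see also [5]). They argued that valleys of equal energy exist but have very different entropies, which makes the overlap distribution trivial at zero temperature. Our aim is to decide between the two predictions for K-SAT at large $K$.

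A formula on $N$ variables has a Poisson number $M$ of clauses, with mean $\alpha N$. Each clause is the disjunction of $K$ independent literals, uniform among the $2N$ possible ones. The energy $H(\sigma)$ of $\sigma\in\{-1,1\}^N$ is the number of violated clauses, and $E_0=\min H$. The Gibbs measure $\langle\cdot\rangle$ is proportional to $e^{-\beta H}$; for $\beta=\infty$ it is uniform on the ground states. We write $d(\sigma,\tau)$ for the Hamming distance divided by $N$, and $q=1-2d$ for the overlap.

Throughout,
$$\alpha=a2^K,\qquad a>\log2,\qquad a(1-u+u\log u)=\log 2,\quad u\in(0,1),\tag{1}$$
where the last equation defines $u$. We put $\eta=2^{-K/3}$ and
$$\mathcal L=\{\sigma: H(\sigma)\le E_0+\eta N\}.$$
Limits are taken as $N\to\infty$ at fixed $K$, and "whp" means with probability tending to one.

**Theorem 1.** *For every $a>\log 2$ there are $c,x_0,K_0>0$ such that the following holds for $K\ge K_0$, with $\varepsilon=e^{-cK}$.*

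*(i) Whp, any two assignments of $\mathcal L$ satisfy $d<\varepsilon$ or $d>x_0$. The classes of the relation $d<\varepsilon$ are called valleys.*

*(ii) For any sequence $\beta_N\to\infty$, including $\beta_N=\infty$, the Gibbs weight of the heaviest valley tends to $1$ in probability. Hence $Y_k\to1$ for all $k$.*

*(iii) Let $\beta=\infty$, and let $Z_1\ge Z_2\ge\dots$ be the numbers of ground states in the valleys, completed by zeros. Then*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(Z_2>e^{-\delta\sqrt N}Z_1\big)=0,\qquad \lim_{N\to\infty}\mathbb E\big\langle(q-\langle q\rangle)^2\big\rangle=0 .$$

The second theorem shows that this happens although the lowest level is often degenerate. Let $E_V=\min_V H$, and let $X_N(k)$ be the number of valleys with $E_V=E_0+k$. For $y>0$ and $r=e^{-y}$, let $\mathcal R_y$ be the law given by
$$\mathbb P\big(X(0)=n_0,\dots,X(m)=n_m\big)=\frac{(n-1)!}{y}\prod_{i=0}^m\frac{\big[(1-r)r^{m-i}\big]^{n_i}}{n_i!},\tag{2}$$
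where $n_0\ge1$ and $n=\sum_i n_i$. This is the law of the integer REM seen from its ground state (section 2.1).

**Theorem 2.** *For every $a>\log2$ there are $c',K_0>0$ such that, for $K\ge K_0$, the sequence $(X_N(k))_{k\ge0}$ is tight. Each of its limit laws is a mixture of the laws $\mathcal R_y$ over values of $y>0$ satisfying $|e^{-y}-u|\le e^{-c'K}$.*

*In particular, for every $p\ge1$, the probability that the ground states occupy exactly $p$ valleys has a positive lower limit, and all its limit points are of the form*
$$\frac{(1-u)^p}{p\,\log(1/u)}+O(e^{-c'K}).\tag{3}$$

We do not prove that $y$, or the position $\langle q\rangle$ of the delta function, is independent of the sample.

Section 2 recalls earlier work. In section 3 we bound the number of valleys and describe their interior. Theorem 1 is proved in section 4 and Theorem 2 in section 5. Two calculations are left to the appendices.

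## 2. Short review of earlier results

### 2.1 The REM with integer energies

Let $\theta$ be uniform on $[0,1]$. Given $\theta$, place independent Poisson numbers of points, of mean $e^{y(k+\theta)}$, at the integers $k$. This is the model of [2, 3], averaged over one period of its amplitude.

Seen from its lowest point it has the law (2). Indeed, summing over the position of that point extends the integral over $\theta$ to $\mathbb R$, and the variable $e^{y(m+\theta)}/(1-r)$ turns it into a Gamma integral. The case $m=0$ is the logarithmic law familiar from ties among geometric variables [6].

### 2.2 The ground state energy of K-SAT

For large $K$ the satisfiability threshold is $2^K\log2-O(1)$ [7]. Thus (1) places the density above it by a fixed factor, which may be arbitrarily close to one. A variational formula for the limit of $E_0/N$ was obtained recently by Panchenko [8].

We only need an older estimate of Achlioptas, Naor and Peres [9]. There is $\delta_K=O(K2^{-K/2})$ such that, for $v\in[0,1)$ and
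$$\alpha<(1-\delta_K)\frac{2^K\log 2}{1-v+v\log v},$$
whp some assignment violates at most a fraction $v2^{-K}$ of the clauses. The usual versions of the model differ by $o(N)$ clauses. So for large $K$,
$$E_0\le(au+\eta)N\quad\text{whp}.\tag{4}$$

### 2.3 Valleys and their statistics

The zero temperature cavity method takes exponentially distributed valley energies as a hypothesis [10]. In the satisfiable phase, separated clusters and frozen variables were established by first moment and planting arguments [11–13], which Appendix A adapts. The closest rigorous results at the scale of individual valleys concern regular models. They are the tightness of the centred independence number [14], and the condensation of NAE-SAT solutions on a bounded number of clusters [15].

Section 5 uses a form of stochastic stability [16, 17]. Point processes that are invariant under independent increments with a density were classified by Ruzmaikina and Aizenman [18]. Appendix B proves the lattice version that we need. Our use of long clauses to decorrelate valleys is modelled on the use of high powers of the overlap by Arguin and Aizenman [19]. The exchange of a component between two replicas in section 4.2 is Houdayer's cluster move [20].

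### 2.4 Two standard tools

The clauses form a Poisson process in which each $K$-tuple of literals has intensity $aN^{1-K}$. We use the Mecke formula [21]: the expected sum over $j$ distinct clauses of the formula equals the integral, against this intensity, over $j$ clauses added to it.

Next fix $M$, and let $F$ be a function that changes by at most $1$ when one clause is replaced. If $F'$ is its value after $t$ uniformly chosen clauses are redrawn, then
$$\mathbb E(F-F')^2\le t .\tag{5}$$
To see this, write the Efron–Stein decomposition $F=\sum_S F_S$. The left side is at most $2(t/M)\sum_S|S|\,\mathbb EF_S^2$, and $2\sum_S|S|\,\mathbb EF_S^2\le M$.

## 3. The general framework: valleys and their interior

From now on $K$ is large in terms of $a$. Constants $C_K,c_K$ may depend on $a$ and $K$. A *minimizer* of a valley $V$ is an element of $V$ with energy $E_V$.

### 3.1 Good formulas

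**Lemma 1.** *Whp the formula is good, meaning that:*

*(a) $|M-\alpha N|\le N^{2/3}$ and $auN-N^{2/3}\le E_0\le(au+\eta)N$.*

*(b) Any two assignments of $\mathcal L$ satisfy $d<\varepsilon$ or $d>x_0$.*

*(c) Each valley $V$ has a minimizer $\sigma_V$ and a set $W_V$ of fewer than $\varepsilon N$ variables with the following property. Every $\tau\in V$ differs from $\sigma_V$ on at most $(H(\tau)-E_V)/12$ variables outside $W_V$.*

The proof is in Appendix A. Part (b) is Theorem 1(i). It implies that an assignment within distance $x_0$ of $V$ has energy at least $E_V$, with equality only for minimizers of $V$.

### 3.2 The number of valleys

Let $F=-\beta^{-1}\log\sum_\sigma e^{-\beta H(\sigma)}$, and define $F_V$ by restricting the sum to $V$. The *level* of $V$ is $F_V-F$. For $\beta=\infty$ it is $E_V-E_0$. Let $\mathcal N(k)$ be the number of valleys of level at most $k$, and put $\Lambda=\lceil 8/u\rceil$.

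**Lemma 2.** *For $10\Lambda\le\beta\le\infty$, large $N$, and integers $1\le k\le aN/(2\Lambda)$,*
$$\mathbb P\big(\text{the formula is good and }\mathcal N(k)>e^{5\Lambda k}\big)\le C_K/k.\tag{6}$$

It will be important that $\Lambda$ does not depend on $K$.

*Proof.* We may assume that $k$ is large. Redraw $t=\Lambda k2^K$ random clauses. We show that on the event in (6), $F'\le F-k/2$ with conditional probability $1-O(1/k)$. Then (5) and Chebyshev's inequality give (6).

Let $\nu$ be the average, over the valleys of level at most $k$, of the Gibbs measures conditioned on these valleys.

First remove the $t$ clauses. By (a), the energy of any assignment drops by a hypergeometric variable of mean at least $7k$. Call *survivors* the assignments whose energy drops by at least $4k$. With probability $1-O(1/k)$ they have $\nu$-mass at least $1/2$.

Now add the new clauses one at a time. Let $\xi$ be the proportion, under $\nu$, of survivors that violate the current clause. If $\xi\le1/2$, discard them. Otherwise keep them and count a *miss*.

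Given the past, $\xi$ has mean $2^{-K}$ and variance at most $2^{-K}$. Thus $\sum\xi\le2\Lambda k$ with probability $1-O(1/k)$. In that case the mass of the survivors stays above $e^{-4\Lambda k}/2$.

As long as it does, no valley holds more than a proportion $2e^{-\Lambda k}$ of the survivors. Two assignments at distance $d$ both violate a random clause with probability $2^{-K}(1-d)^K$. The conditional probability of a miss is therefore at most
$$4\,\mathbb E\xi^2\le 4\cdot2^{-K}\big[(1-x_0)^K+2e^{-\Lambda k}\big]\le 2^{-K}/\Lambda .$$
So with probability $1-O(1/k)$ there are at most $2k$ misses.

The energy of each final survivor has then dropped by at least $2k$. In some valley of level at most $k$, the survivors carry a proportion at least $e^{-4\Lambda k}/2$ of the weight. Hence
$$F'\le F+k-2k+(4\Lambda k+\log2)/\beta\le F-k/2.\qquad\square$$

For $\beta=\infty$, Lemma 2 gives the tightness in Theorem 2.

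For $\beta_N\to\infty$, all levels are at most $\eta N+o(N)$. Summing (6) over powers of two shows that, with probability at least $1-C_K/k_1-o(1)$, one has $\mathcal N(k)\le e^{10\Lambda k}$ for all $k\ge k_1$. The valleys of level above $k_1$ then have total weight $o(1)$. The complement of $\mathcal L$ has weight at most $2^Ne^{-\beta\eta N}$. Thus *a tight number of valleys carries all the Gibbs weight but $o(1)$.*

### 3.3 The interior of a valley

Here $\beta=\infty$. Let $\sigma,\tau$ belong to the same valley, and let $D$ be the set of variables on which they differ. A clause is *active* if all its literals on variables outside $D$ are false. Two variables of $D$ are joined if they share an active clause. This splits $D$ into *components*.

An inactive clause stays satisfied whichever variables of $D$ are flipped, and an active clause meets at most one component. So the energy costs of flipping the components in $\sigma$ add up. If $\sigma$ is a minimizer, each of these costs is non-negative.

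For the distance between variables, two variables are adjacent when they share any clause. Call a variable $i$ *$(k,R)$-bad* if, for some $\sigma,\tau$ in the same valley with energies at most $E_0+k$, a component contains both $i$ and a variable at distance at least $R$ from $i$.

**Lemma 3.** *For all $k$ and $\delta>0$,*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P\big(\text{more than }\delta N\text{ variables are }(k,R)\text{-bad}\big)=0 .$$

*Proof.* Take $R\ge k$. Call a formula *regular* if it is good and $\mathcal N(3R)\le e^{15\Lambda R}$. By Lemma 2 this has probability at least $1-C_K/R-o(1)$.

A bad variable $v_0$ starts a path $v_0,\gamma_1,v_1,\dots,\gamma_R,v_R$ of distinct variables of $D$ and distinct active clauses. The expected number of paths with any further coincidence among their variables is bounded in $N$, so we ignore those.

Remove the $R$ clauses of the path from a regular formula, and call the result $\Phi^-$. Among all regular formulas obtained by adding $R$ clauses to $\Phi^-$, select one, $\Phi^*$, by a fixed rule. It depends only on $\Phi^-$.

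In $\Phi^*$, the assignments $\sigma,\tau$ lie within $3R$ of the ground state energy, and in a common valley $V$. By (c), each differs from $\sigma_V$ on at most $R/4$ variables outside $W_V$. Consequently, with at most $R/2$ exceptions in total:

- each $v_j$ belongs to $W_V$;
- each of the other $R(K-2)$ literals of the path is false in $\sigma_V$ or has its variable in $W_V$.

We bound the intensity of such paths for a given $V$. Give each exception a weight $\varepsilon$, and multiply by $\varepsilon^{-R/2}$. Each $v_j$ then contributes at most $2\varepsilon N$, and each other literal at most $(1+2\varepsilon)N$. In each clause there are at most $4K^2$ choices for the positions and signs of the two path variables. The intensity is thus at most
$$\varepsilon^{-R/2}(2\varepsilon N)^{R+1}\Big[4K^2\,aN^{1-K}\big((1+2\varepsilon)N\big)^{K-2}\Big]^R\le N\big(16aK^2\sqrt\varepsilon\big)^R .$$

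There are at most $e^{15\Lambda R}$ choices of $V$, and $16aK^2\sqrt\varepsilon\,e^{15\Lambda}\le1/2$ for large $K$. By the Mecke formula, the expected number of bad variables on the regular event is at most $2^{-R}N+O(1)$. Markov's inequality concludes. $\square$

## 4. Pendant clauses and their consequences

### 4.1 The weights of the valleys

We exhibit clauses that affect the entropies of the valleys but not their energies.

Let $U$ be the set of the first $\lfloor x_0N/4\rfloor$ variables. A clause is *pendant* if its first variable, the *head*, lies in $U$ and occurs nowhere else, while its other $K-1$ literals, the *tail*, involve no variable of $U$. By the law of large numbers there are whp at least $c_KN$ pendant clauses.

Choose $T$ pendant clauses of the formula $\Phi$ at random, and redraw their tails uniformly among the literals outside $U$. This does not change which clauses are pendant, so the new formula $\Phi'$ has the same law as $\Phi$.

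After summing over the $T$ heads, the Gibbs measure of the other variables is proportional to
$$\nu(\sigma)\prod_{j=1}^T\varphi_j(\sigma),\qquad \varphi_j=\begin{cases}2&\text{if tail $j$ is satisfied,}\\ 1+e^{-\beta}&\text{otherwise.}\end{cases}\tag{7}$$
Here $\nu$ is the Gibbs measure without the $T$ clauses. It is the same for $\Phi$ and $\Phi'$.

For a valley $V$ of $\Phi$, let $\bar V$ be the set of its restrictions to the variables other than these heads. Let $Z'_V$ be the sum of (7) over $\bar V$, with the new tails. Suppose that both formulas are good. There are at most $x_0N/4$ heads, so two assignments of the set $\mathcal L$ of $\Phi'$ with restrictions in $\bar V$ and $\bar V'$ lie in the same valley of $\Phi'$ exactly when $V=V'$. It is therefore enough to compare the numbers $Z'_V$.

Fix $V\neq V'$. Let $B$ be the set of variables outside $U\cup W_V\cup W_{V'}$ on which $\sigma_V$ and $\sigma_{V'}$ differ. Then $|B|\ge x_0N/2$. A new tail has type $+$ if all its variables are in $B$ and all its literals are false in $\sigma_V$. Type $-$ is defined in the same way with $\sigma_{V'}$. The two types have equal probabilities, at least $(x_0/4)^{K-1}$. Let $T_\pm$ be their numbers.

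**Zero temperature.** Redraw all the pendant tails, and let $V,V'$ both contain ground states. The ground states of $\Phi$ and $\Phi'$ have the same restrictions. By (c), those in $\bar V$ agree with $\sigma_V$ on $B$, and similarly for $V'$. Hence
$$\log_2\frac{Z'_{V'}}{Z'_V}=T_+-T_-+A,\tag{8}$$
where $A$ depends only on $\Phi$ and on the new tails of neither type.

Given these data, $T_+-T_-$ is a sum of independent fair signs, and whp there are at least $c_KN$ of them. Therefore
$$\mathbb P\big(|\log (Z'_{V'}/Z'_V)|\le\delta\sqrt N\ \big|\ \Phi\big)\le C_K\delta+o(1).$$
The number of pairs $V,V'$ is tight. This proves the first part of Theorem 1(iii).

**Vanishing temperature.** Let $\beta_N\to\infty$ and keep $T$ fixed. By section 3.2 we may suppose, outside an event of arbitrarily small probability, that at most $p$ valleys carry all the weight of $\Phi$ but $o(1)$. The product in (7) lies between $1$ and $2^T$. So the same valleys carry the weight of $\Phi'$, and those of vanishing weight can be ignored.

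The mean energy within $V$ is at most $E_V+N\log2/\beta$. By (c), a sample from $V$ differs from $\sigma_V$ on a fraction $o(1)$ of $B$. Thus (8) still holds, up to an error that vanishes in probability.

For $D>1$, the probability that two of these valleys have a ratio of weights in $[1/D,D]$ in $\Phi'$ is then at most
$$C_Kp^2(1+\log D)/\sqrt T+o(1).$$
Otherwise the heaviest valley has weight at least $1-p/D-o(1)$. Letting $T\to\infty$ and then $D\to\infty$ proves Theorem 1(ii).

### 4.2 The overlap inside a valley

Let $\sigma,\tau$ be independent uniform ground states in one valley. The costs of their components are non-negative and sum to zero, so they all vanish.

Consider the map that flips, in both $\sigma$ and $\tau$, the component containing a given variable $i$, if there is one. It leaves the components unchanged, so it is an involution preserving the law of the pair. It reverses the sign of $\sigma_i-\tau_i$. If $i$ is not $(0,R)$-bad and $j$ is at distance at least $R$ from $i$, it does not affect $\sigma_j-\tau_j$. For such $i,j$,
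$$\operatorname{Cov}(\sigma_i,\sigma_j)=\tfrac12\big\langle(\sigma_i-\tau_i)(\sigma_j-\tau_j)\big\rangle=0 .$$

The expected number of pairs at distance less than $R$ is $O(N)$. The variance of the overlap in the valley is at most $2N^{-2}\sum_{i,j}|\operatorname{Cov}(\sigma_i,\sigma_j)|$. By Lemma 3 it tends to zero in probability, uniformly over the valleys containing ground states. One of them has weight $1-o(1)$, and this completes the proof of Theorem 1. $\square$

## 5. The energies of the valleys

In this section $\beta=\infty$. The *backbone* of $V$ is the set of variables that take the same value in all minimizers of $V$. By (c), its density satisfies $\rho_V\ge1-\varepsilon$.

A clause is *false on $V$* if all the minimizers violate it. A random clause of length $n$ is false on $V$ with probability $(\rho_V/2)^n$. It is false on two given valleys with probability at most $((1-x_0)/2)^n$.

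### 5.1 The effect of a few clauses

Adding a bounded number of clauses changes all energies by a bounded amount. The valleys of bounded level can therefore be followed through this operation.

**Lemma 4.** *Fix $k$ and $T$, and add $T$ independent random clauses of fixed lengths. Whp, for every valley $V$ of level at most $k$, the energy $E_V$ increases by exactly the number of added clauses that are false on $V$. The changes of the corresponding densities $\rho_V$ tend to zero in probability.*

*Proof.* By Lemma 3, outside an event of small probability for large $R$, no variable of the added clauses is $(k+T,R)$-bad. Whp these variables are also at mutual distances greater than $2R$. Fix a minimizer $\sigma$ of $V$.

In each added clause that is not false on $V$, choose a literal that is true in some minimizer $\tau$. If it is false in $\sigma$, flip the component of the pair $\sigma,\tau$ that contains its variable. Each of these flips costs nothing. No two of them meet the same original clause, and each contains only one variable of the added clauses. Performing all of them gives the upper bound on the increase.

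Conversely, let $\tau$ be a new minimizer. Its original energy is at most $E_0+k+T$. Each component of the pair $\sigma,\tau$ has non-negative cost and contains at most one variable of the added clauses. A component containing a backbone variable costs at least $1$. So each added clause that is false on $V$ is either violated by $\tau$ or paid for by a component of its own. This gives the lower bound.

Finally, add one more clause, of length one. It raises the new energy of $V$ with conditional probability $\rho_V'/2$, where $\rho_V'$ is the new density. By the first assertion, applied with $T$ and with $T+1$ clauses, whp it does so exactly when it is false on $V$ in the original formula. That event has conditional probability $\rho_V/2$. $\square$

### 5.2 Long clauses

**Lemma 5.** *Fix $j$ and $T$, and let $n=j(K-2)+2$. Adding $T$ random clauses of length $n$ does not change the limit laws of the levels and backbone densities of the valleys of bounded level.*

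*Proof.* A *chain* is a sequence of $j$ clauses of length $K$, linked by distinct variables $z_1,\dots,z_{j-1}$ that occur nowhere else. The last literal of the $i$th clause is $z_i$, and the first literal of the next one is $\neg z_i$.

After minimizing over the $z_i$, a chain has energy $1$ if its $n$ other literals are all false, and energy $0$ otherwise. It thus acts as a clause of length $n$.

Add to $\Phi$ a random chain $\gamma$ whose links are chosen among the variables that do not occur in $\Phi$. For any $f$, the Mecke formula gives
$$\mathbb E\big[J(\Phi)f(\Phi)\big]=\mathbb E\big[I(\Phi)f(\Phi+\gamma)\big].$$
Here $J$ is the number of chains in $\Phi$, and $I$ is the total intensity of the chains that can be added.

The proportion of unused variables tends to $e^{-\alpha K}$, so $I/N$ converges in $L^1$ to a positive constant. The count $J$ has the same mean, and its variance is $O(N)$ by the usual second moment calculation for local counts. So $J/N$ has the same limit.

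It follows that the laws of $\Phi+\gamma$ and $\Phi$ differ by $o(1)$ in total variation. Iterate $T$ times. The links are bounded in number and do not affect the limiting densities. $\square$

### 5.3 Independent increments

We first show that *all valleys of bounded level have asymptotically the same backbone density.*

Fix $k$, and let $\rho^-$ and $\rho^+$ be the smallest and largest densities among the valleys of level at most $k$. Suppose that $\rho^-<\rho^+$ with positive probability under some limit law. Choose $s<s'$, with $s$ not an atom of $\rho^-$, such that $\mathbb P(\rho^-<s,\ \rho^+>s')>0$ in the limit.

Add $T=\lfloor(4/(s+s'))^n\rfloor$ clauses of length $n$, and let $N\to\infty$ and then $n\to\infty$. By Lemma 4, with probability tending to one, a given valley with $\rho_V<s$ is not raised, while one with $\rho_V>s'$ is raised by more than $2k$.

On the event $\rho^-<s$, the ground state energy therefore rises by at most $k$. The valleys of level at most $k$ after the operation come from the tight family of valleys of level at most $2k$ before it. They include a valley with $\rho_V<s$ and none with $\rho_V>s'$. Lemma 5 then gives, in the limit,
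$$\mathbb P(\rho^-<s)\le\mathbb P(\rho^-\le s,\ \rho^+\le s'),$$
which is a contradiction.

Let now $\rho_N$ be the smallest backbone density at level $0$, and let $(\rho,X)$ be a limit in law of $(\rho_N,X_N)$. Add a Poisson number of clauses of length $n$, with mean $t(2/\rho_N)^n$.

This leaves the limit law unchanged. Indeed, that is true for each fixed number of clauses, $\rho_N$ is asymptotically conserved, and the Poisson probabilities are continuous functions of $\rho_N$.

Each valley of bounded level is raised by a Poisson variable of mean $t+o(1)$. The expected number of added clauses that are false on two given valleys is at most
$$t\Big(\frac{1-x_0}{1-\varepsilon}\Big)^n .$$
So the increments become independent as $n\to\infty$. Since energies only increase, the new levels up to $k$ involve a tight number of the old valleys. We conclude that the law of $X$ is *stationary*: for every $t$, it is invariant under adding independent Poisson variables of mean $t$ to the points and subtracting the new minimum.

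Write $X[0,k]=\sum_{i\le k}X(i)$. By (6) and the Borel–Cantelli lemma along powers of two,
$$y=\limsup_{k\to\infty}k^{-1}\log X[0,k]<\infty\quad\text{a.s.}\tag{9}$$

**Lemma 6.** *Let $X$ be a stationary random configuration on $\{0,1,\dots\}$, with finite occupation numbers and $X(0)\ge1$, satisfying (9). Conditionally on $y$, its law is $\mathcal R_y$ if $y>0$, and it consists of a single point if $y=0$.*

The proof is in Appendix B.

### 5.4 The value of the parameter

It remains to locate $y$, and in particular to exclude $y=0$. Put
$$g(X)=\frac{\mathbf 1\{X(0)=1\}}{1+X(1)}.$$
From (2) with $m=1$,
$$\mathbb E[g(X)\mid y]=e^{-y},\tag{10}$$
and this also holds for $y=0$.

Add to $\Phi$ one random clause $\gamma$ of length $K$. In the new formula $\Phi'$, choose uniformly a valley of level $0$, and then a ground state $\sigma$ in it. We compute in two ways the probability that $\sigma$ violates $\gamma$.

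The clauses of $\Phi'$ are exchangeable. Given $\Phi'$ as an unordered collection, the probability is therefore $E_0'/(M+1)$. By (a) this equals $2^{-K}(u+O(\eta))$.

Now condition on a good $\Phi$ instead. The state $\sigma$ can violate $\gamma$ only if its valley had level $0$ and $\gamma$ is false on all valleys of level $0$. If $X_N(0)\ge2$, this has probability at most $2^{-K}(1-x_0)^K$.

Suppose that $V$ is the only valley of level $0$. When $\gamma$ is false on $V$, this valley is chosen with probability $1/(1+(1-\xi)X_N(1))$. Here $\xi$ is the fraction of valleys of level $1$ on which $\gamma$ is false, with $\xi=0$ if there are none. By convexity, this probability lies between $g(X_N)$ and $g(X_N)+\xi$. The expectation of $\xi$ on the event that $\gamma$ is false on $V$ is at most $2^{-K}(1-x_0)^K$.

The clause $\gamma$ is false on $V$ with probability at most $2^{-K}$. With probability at least $2^{-K}(1-\varepsilon)^K$, all its literals are false in $\sigma_V$ and lie outside $W_V$. In that case, by (c), every new minimizer of $V$ violates $\gamma$. Altogether,
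$$\big|2^K\,\mathbb P(\sigma\text{ violates }\gamma\mid\Phi)-g(X_N)\big|\le K\varepsilon+(1-x_0)^K .$$

Weight the two computations by $f(k^{-1}\log X'_N[0,k])$ and $f(k^{-1}\log X_N[0,k])$ respectively, where $f\ge0$ is bounded and Lipschitz. We have
$$X_N[0,k-1]\le X_N'[0,k]\le X_N[0,k+1].$$
By Lemma 6, the upper limit in (9) is a limit. So the two weights agree when $N\to\infty$ and then $k\to\infty$. Using (10), we get
$$\big|\mathbb E\,f(y)(e^{-y}-u)\big|\le\big[K\varepsilon+(1-x_0)^K+O(\eta)\big]\,\mathbb Ef(y).$$
As $f$ is arbitrary, $|e^{-y}-u|\le e^{-c'K}$ almost surely. For large $K$ this confines $y$ to a compact subset of $(0,\infty)$. Formula (3) follows from (2) with $m=0$, and Theorem 2 is proved. $\square$

## 6. Conclusion

For K-SAT at large $K$ and at the densities (1), each of the two predictions describes part of the answer. The energies of the valleys follow the integer REM of [2, 3]. If every optimal valley were counted once, the law of $Y_2$ would consist of the peaks at $1/p$ suggested in [3], with the weights (3).

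The Gibbs measure, however, counts assignments. The entropies of valleys of equal energy differ by an amount at least of order $\sqrt N$, so only the peak at $Y_2=1$ remains, as argued in [4]. By Theorem 1(ii), the other peaks do not appear either when the temperature is sent to zero after $N\to\infty$.

It would be interesting to show that $y$ is not random, as the cavity method predicts. Small values of $K$, densities very close to the threshold, and $\pm J$ models with pair interactions are not covered here. A first step in those cases would be a substitute for Lemma 1.

## Appendix A: Proof of Lemma 1

Let $y_0=\log(1/u)$ and $b=a(1-\sqrt u)^2$, and let $h$ be the binary entropy function. Choose $x_0<1/2$ with $h(x_0)\le b/8$, and let $c=\min(b/16,1/5)$. Since $h(x)\le x\log(e/x)$ and $\eta\ll\varepsilon$, for large $K$ we have
$$2y_0\eta+h(x)\le\tfrac b4\min(Kx,1)\qquad(\varepsilon\le x\le x_0).\tag{11}$$

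**Part (a).** Each $H(\sigma)$ is Poisson with mean $aN$, so (1) gives
$$2^N\,\mathbb E\,e^{-y_0(H(\sigma)-auN)}=1 .$$
Markov's inequality yields the lower bound on $E_0$. The upper bound is (4), and the bound on $M$ is Chebyshev's inequality.

Let $\mathbb P_\sigma$ be the law of the formula reweighted by $e^{-y_0H(\sigma)}$. It is again a Poisson process, in which the intensity of the clauses violated by $\sigma$ is multiplied by $u$. For any events $\mathcal B_\sigma$,
$$\mathbb P\big(\exists\sigma:\ H(\sigma)\le(au+2\eta)N\text{ and }\mathcal B_\sigma\big)\le e^{2y_0\eta N}\max_\sigma\mathbb P_\sigma(\mathcal B_\sigma).\tag{12}$$
By (4), this energy bound holds whp on all of $\mathcal L$.

**Part (b).** Let $d(\sigma,\tau)=x$ and $\lambda=aN(1-(1-x)^K)$. Under $\mathbb P_\sigma$, the quantity $H(\tau)-H(\sigma)$ is a difference of independent Poisson variables of means $\lambda$ and $u\lambda$. Chernoff's bound with parameter $y_0/2$ gives
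$$\mathbb P_\sigma\big(H(\tau)\le H(\sigma)\big)\le e^{-\lambda(1-\sqrt u)^2}\le e^{-bN\min(Kx,1)/2}.$$
There are at most $e^{Nh(x)}$ such $\tau$, and any pair can be ordered so that $H(\tau)\le H(\sigma)$. So (11) and (12) exclude all distances in $[\varepsilon,x_0]$.

**Part (c).** Fix $\sigma$ and a set $A$ of variables. Consider a clause $\gamma$ with $j$ literals true in $\sigma$. Put $\psi_\gamma(A)=0$ if one of these has its variable outside $A$. Otherwise put
$$\psi_\gamma(A)=\mathbf 1\{j=1\}-\#\{\text{false literals of }\gamma\text{ with variable in }A\}.$$
Let $\Psi=\sum_\gamma\psi_\gamma$, so that $\Psi(\emptyset)=0$. Writing $\sigma^D$ for $\sigma$ flipped on $D$, we claim that for all sets $D,W$,
$$H(\sigma^D)-H(\sigma^{D\cap W})\ge\Psi(W\cup D)-\Psi(W).\tag{13}$$

To check this for one clause, flip its literals in $D\setminus W$ one at a time. At each step add the flipped position to $A$, starting from $A=W$. There are two cases.

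- Flipping a false literal lowers the energy by at most $1$, and only if all the true literals are in $A$. In that situation $\psi_\gamma$ drops by $1$.
- Flipping a true literal does not lower the energy. It raises $\psi_\gamma$, by $1$, only if $j=1$ and no false literal is in $A$. In that situation the energy also rises by $1$.

This proves (13).

For $|A|=xN$ with $\varepsilon\le x\le2\varepsilon$, the Laplace transform of the Poisson process gives
$$\begin{aligned}\frac1N\log\mathbb E_\sigma e^{-y_0\Psi(A)/2}&=a\sum_{j=0}^K\binom Kj u^{\mathbf 1\{j=0\}}x^j\Big[u^{\mathbf 1\{j=1\}/2}\big(1+x(u^{-1/2}-1)\big)^{K-j}-1\Big]\\&=-bKx+O(K^2x^2).\end{aligned}$$
Hence $\mathbb P_\sigma(\Psi(A)\le12|A|)\le e^{-bKxN/2}$ for large $K$. By (11) and (12), whp $\Psi(A)>12|A|$ for all $\sigma\in\mathcal L$ and all sets $A$ of these sizes.

Take any minimizer $\sigma=\sigma_V$. Let $W=W_V$ minimize $\Psi(A)-12|A|$ over $|A|\le2\varepsilon N$. The minimum is at most $0$, so $|W|<\varepsilon N$. For $\tau=\sigma^D\in V$ we have $|W\cup D|\le 2\varepsilon N$ and $H(\sigma^{D\cap W})\ge E_V$. Then (13) and the minimality of $W$ give
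$$H(\tau)-E_V\ge12\,|D\setminus W|.\qquad\square$$

## Appendix B: Proof of Lemma 6

Let $0=x_1\le x_2\le\cdots$ be the points of $X$, and let $P_j(t)$ be independent Poisson processes of rate one. Put $f_t=\min_j(x_j+P_j(t))$. The points $x_j+P_j(t)-f_t$ form a stationary Markov process $X_t$.

The growth rate (9) cannot increase with $t$. Its law is constant, so it is conserved. We may therefore condition on $y$. Put $r=e^{-y}$ and $v_y=(1-r)/y$, with $v_0=1$.

**The speed of the lowest point.** The increments $f_{t+1}-f_t$ are stationary, with mean at most $1$. By the ergodic theorem, $f_t/t$ has an almost sure limit $v$. We claim that $v\le v_y$.

For $y=0$ this follows from $f_t\le P_1(t)$. For $y>0$, one has
$$\mathbb P(P_1(t)\le rt)=e^{-tI+o(t)},\qquad I=1-r-ry .$$
Given $X$ and a small $\delta>0$, there are arbitrarily large $k$ with $X[0,k]\ge e^{(y-\delta)k}$. Take $t=\lfloor(y-2\delta)k/I\rfloor$. With probability tending to one, one of these points has made at most $rt$ jumps by time $t$, so $f_t\le k+rt$. Letting $\delta\to0$ gives $v\le I/y+r=v_y$.

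**The history of the lowest points.** Let $\beta>y$ and $\delta,\zeta>0$. Given $X$, consider the indices $j$ with
$$x_j+P_j(t)\le(v_y+\delta)t\quad\text{and}\quad|P_j(t)/t-e^{-\beta}|>\zeta .$$
Their expected number is at most
$$\Big(\sum_je^{-\beta x_j}\Big)\,e^{t[\beta(v_y+\delta)-1+e^{-\beta}]}\;\mathbb P\Big(\big|P_1(te^{-\beta})/t-e^{-\beta}\big|>\zeta\Big).$$
The sum is finite. The square bracket tends to $0$ as $\beta\downarrow y$ and $\delta\downarrow0$. The last factor decays exponentially in $t$, at a rate bounded below in terms of $\zeta$. Thus, for each $m$,
$$\max\big\{|P_j(t)/t-r|:\ x_j+P_j(t)\le f_t+m\big\}\to0\quad\text{in probability}.\tag{14}$$

**Moving one point.** For a non-zero vector $\mathbf n=(n_0,\dots,n_m)$, where $n_0$ may vanish, let $\pi(\mathbf n)$ be the probability of the following pattern. For some integer $s$, necessarily unique, there is no point below $s$ and there are $n_i$ points at $s+i$ for $0\le i\le m$.

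Suppose that $i\ge1$ and $n_i\ge1$. Let $\mathbf n'$ be obtained by moving one point from $i$ to $i-1$. Let $A_j$ be the event that the pattern $\mathbf n$ occurs at time $t$ with point $j$ at $s+i$. Let $A_j'$ be the event that $\mathbf n'$ occurs with point $j$ at $s+i-1$.

For a Poisson variable $P$ of mean $t$, one has $\mathbb E[P\phi(P-1)]=t\,\mathbb E\phi(P)$. Hence
$$\mathbb E[P_j(t)\mathbf 1_{A_j}]=t\,\mathbb P(A_j').$$
Sum over $j$, divide by $t$, and let $t\to\infty$. On $A_j$ we have $P_j(t)\le P_1(t)+m$, which provides uniform integrability. By (14),
$$r\,n_i\,\pi(\mathbf n)=(n_{i-1}+1)\,\pi(\mathbf n').$$
Let $p_n=\mathbb P(X(0)=n)=\pi(0,\dots,0,n)$. Iterating the last identity gives
$$\pi(\mathbf n)=p_n\,n!\prod_{i=0}^m\frac{r^{(m-i)n_i}}{n_i!},\qquad n=\sum_in_i.\tag{15}$$

If $y=0$ and $n\ge2$, the patterns $(1,0,\dots,0,n-1)$ of different lengths are disjoint and all have probability $np_n$. So $p_n=0$, and (15) shows that $X$ is a single point.

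**The degeneracy of the lowest level.** Let $y>0$, and put $s_n=\sum_{j\ge n}jp_j$. Fix $n\ge2$. The process leaves the set $\{X(0)\ge n\}$ when one of exactly $n$ lowest points jumps, which happens at mean rate $np_n$. It enters this set when a single lowest point joins at least $n-1$ others. By (15), this happens at mean rate
$$\sum_{j\ge n}\pi(1,j-1)=rs_n .$$
Stationarity gives $np_n=rs_n$. The same identity holds for $n=1$, because $p_1=\sum_{j\ge1}\pi(1,j-1)$.

It follows that $s_{n+1}=(1-r)s_n$, so $np_n$ is proportional to $(1-r)^n$. After normalization, $p_n=(1-r)^n/(ny)$. Substituting in (15) gives (2). $\square$
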